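# MULTI-ARMED BANDITS DRIVEN BY REAL-TIME NOISE

Claude

*Autonomous unpublished manuscript*

We ask when an optimal strategy for a continuous-time bandit can be generated by Brownian motions and Poisson measures that run in real time, as in the strong formulation of stochastic control. For independent arms with general filtrations, we give necessary conditions in terms of the local times of the individual indices. For rewards that are integrable Lévy processes with no negative jumps, other than subordinators, the answer is complete. With two or more such arms, a strong optimal control exists if and only if all arms have bounded variation, or there are exactly two arms and they pass an explicit integral test. The proof also extends the Tsirelson–Barlow–Émery–Knight–Song–Yor theorem on splitting at honest times from Brownian to Wiener–Poisson filtrations.

**1. Introduction.** A continuous-time bandit can be modelled in two ways. In the multiparameter model [19, 9, 16], each arm carries its own randomness, which is uncovered as the arm is pulled. In the strong formulation of stochastic control, a noise runs in real time, and both the allocation and the rewards are adapted to it. The first model is well understood. Kaspi and Mandelbaum [16] used excursion theory to prove that index-priority strategies are optimal for general independent filtrations, and Bank and Küchler [1] characterized all optimal strategies. For diffusion arms, the optimum had been constructed in a weak sense by Karatzas [14]. We ask whether the optimum is also attained in the second model, allowing any Wiener–Poisson noise and any nonanticipating way of producing the arms from it.

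Often it is not, and the obstruction can be read from the local times of [16]. Theorem 1 states that at most two arms can start excursions "softly" over a common set of index levels. It also states that no arm can do so over levels at which some arm spends positive time on a decreasing lower envelope. These conditions are necessary but not sufficient. Theorem 3 gives a necessary and sufficient condition for integrable Lévy rewards with no negative jumps, other than subordinators. For example, with two spectrally positive stable arms, of exponents in $(1,2]$, the optimum is attained exactly when the exponents are equal. With three such arms it is never attained.

The closest earlier work concerns Brownian noise. Following the leader among Brownian arms produces Walsh's Brownian motion (see [15, 4]). Tsirelson [23] proved that, with three rays, this process cannot live in a Brownian filtration. Barlow, Émery, Knight, Song and Yor [2] then proved Barlow's conjecture [3] that at most one event is revealed immediately after an honest time of a Brownian filtration. Warren [24] obtained the analogue of [23] for sticky Brownian motion. On the positive side, two Brownian arms lead to the perturbed Tanaka equation, which has a strong solution [20, 11]. A control problem whose optimal feedback has no strong solution appears in [7], but there the controlled process still generates a Brownian filtration.

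From [23, 2] we take the idea of perturbing the noise and then counting three against two. The argument of [2] uses Gaussian hypercontractivity to show that a diffuse random variable never equals its perturbed copy. This is false for Poisson noise, as a jump time shows. Our replacement is Lemma 5 together with Proposition 6. To our knowledge these are new, as is the balance condition in Theorem 3.

The results are stated in Section 2. Section 3 treats excursions in a Wiener–Poisson filtration and does not involve bandits. Theorem 1 is proved in Section 4 and Theorem 3 in Section 5.

## 2. Problem formulation and solution.

2.1. *Primitives.* Let $D=\{1,\dots,d\}$ and $\beta>0$, and write $Pf$ for the expectation of $f$. Arm $k\in D$ consists of a filtration $\mathscr F^k$, satisfying the usual hypotheses, and a progressive reward rate $Z^k$ with $P\int_0^\infty e^{-\beta s}|Z^k(s)|\,ds<\infty$. The filtrations are independent. We use the general theory of processes [8] freely.

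The *index* of arm $k$, in the version used in [9, 16], and its *depth* are

$$\Gamma^k(s)=\operatorname*{ess\,sup}_{\tau>s}\frac{P[\int_s^\tau e^{-\beta u}Z^k(u)\,du\mid\mathscr F^k(s)]}{P[\int_s^\tau e^{-\beta u}\,du\mid\mathscr F^k(s)]},\qquad I^k(s)=-\inf_{u\le s}\Gamma^k(u).$$

We assume that $I^k(0)$ is finite and that $I^k$ satisfies the same integrability condition as $Z^k$. For $x\in\mathbb R$, put

$$\sigma^k(x)=\inf\{s: I^k(s)>x\},\qquad \sigma(x)=\sum_k\sigma^k(x),\qquad I(t)=\inf\{x:\sigma(x)>t\}.$$

We need two facts from [9] and [16] (Theorem 1, (31) and (32) there). First, for every stopping time $\tau$ of $\mathscr F^k$,

$$P\Big[\int_\tau^\infty e^{-\beta s}\Big(Z^k(s)-\inf_{\tau\le u\le s}\Gamma^k(u)\Big)ds\Bigm|\mathscr F^k(\tau)\Big]=0.\tag{1}$$

Second, the value of the multiparameter problem is attained by an index strategy, and it equals the value of the bandit with deteriorating rewards $-I^k$:

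$$V=-P\int_0^\infty e^{-\beta t}I(t)\,dt.\tag{2}$$

2.2. *Strategies.* A *noise* consists of three independent objects: a random seed known at time 0, a countable family $W$ of independent Brownian motions, and a time-homogeneous Poisson measure $N$ with $\sigma$-finite intensity. The augmented filtration $\mathscr H$ that they generate is a *noise filtration*. The filtration of any finite-dimensional Lévy process is of this kind.

Let $T=(T^1,\dots,T^d)$ be nondecreasing, with $T(0)=0$ and $\sum_kT^k(t)=t$. We call $T$ a *noise-driven strategy* if it is adapted to some noise filtration $\mathscr H$ and

$$P[Y\mid\mathscr H(t)]=M_Y[T^k(t)],\qquad t\ge0,\tag{3}$$

for every $k$ and every bounded $Y\in\mathscr F^k(\infty)$. Here $M_Y$ is the right-continuous martingale $P[Y\mid\mathscr F^k(\cdot)]$. Thus the noise reveals about arm $k$ exactly what has been uncovered by pulling it. The probability space, which carries both the arms and the noise, is arbitrary, and $T$ may use the noise to randomize. We call $T$ *optimal* if

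$$v(T):=P\int_0^\infty e^{-\beta t}\sum_kZ^k[T^k(t)]\,dT^k(t)=V.$$

The main example is the following. Let $Z^k$ be an integrable Lévy process in its own filtration, with mean rate $\mu_k$, Gaussian coefficient $\varsigma_k$ and Lévy measure $n_k$. In the *strong formulation*, one is given independent Brownian motions $W^k$ and Poisson measures $N^k$ of intensity $dt\,n_k(dz)\,dy$, $0<y\le1$. A *control* is a process $u$, predictable in their filtration, with $u^k\ge0$ and $\sum_ku^k=1$. The states evolve by

$$dX^k=\mu_ku^k\,dt+\varsigma_k\sqrt{u^k}\,dW^k+\int z1_{\{y\le u^k\}}\tilde N^k(dt,dz,dy),\qquad X^k(0)=Z^k(0),\tag{4}$$

where the tilde denotes compensation. The objective is $P\int_0^\infty e^{-\beta t}\sum_kX^ku^k\,dt$. We show in Section 5.1 that every control gives a noise-driven strategy $T^k=\int u^k\,dt$.

2.3. *Local times.* Consider a random family of disjoint open intervals $(a,b)$ on a filtered space. Let $\Theta$ be the set of jump times of the dual optional projection of $\sum(e^{-a}-e^{-b})\delta_a$. It is a countable union of graphs of stopping times. Call $(a,b)$ *soft* if $a\notin\Theta$. Then, almost surely, a given stopping time is not the start of a soft interval.

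The *flats* of arm $k$ are the nonempty intervals $(\sigma^k(x-),\sigma^k(x))$; on such an interval the depth equals $x$. Let

$$\pi^k=\sum_{\text{soft flats }(a,b)}(e^{-a}-e^{-b})\,\delta_a,$$

and let $l^k$ be its $\mathscr F^k$ dual predictable projection, which is continuous. This is a variant of the local time of [16], Section 4, that keeps only the soft starts. We identify measures with their distribution functions. On the set $\{x:\sigma(x)<\infty\}$, define

$$A^k=\text{the diffuse part of }d\,l^k[\sigma^k(x)],\qquad B^k=\text{the diffuse part of }d\sigma^k(x).$$

The measure $A^k$ is the intensity of soft starts, by depth. The measure $B^k$ is the time that arm $k$ spends outside its flats, by depth.

2.4. *Solution.* The symbol $\wedge$ denotes the infimum of measures.

THEOREM 1. *If an optimal noise-driven strategy exists, then almost surely, on $\{x:\sigma(x)<\infty\}$:*

(i) *$A^i\wedge A^j\wedge A^k=0$ for any three distinct arms $i,j,k$;*

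(ii) *$A^k\wedge B^j=0$ for all $j,k\in D$.*

The following consequence needs no Markov property.

COROLLARY 2. *Suppose that three of the arms have indices of the form $d\Gamma^k=\mu^k\,ds+\varsigma^k\,dw^k$. Here $w^k$ is an $\mathscr F^k$ Brownian motion, $\mu^k$ is progressive and locally bounded, and $\varsigma^k$ is adapted, continuous and never zero. Suppose also that, with positive probability, $\sigma(x)<\infty$ for some $x$ larger than their three initial depths. Then no noise-driven strategy is optimal.*

Now let each $Z^k$ be an integrable Lévy process with no negative jumps whose paths are not nondecreasing. The starting points are arbitrary constants. Since the increments are stationary and independent, $\Gamma^k-Z^k$ is constant. For $x\ge I^k(0)$, the process $\sigma^k(x)$ is a possibly killed subordinator. Denote its drift by $\lambda_k$ and its Lévy measure by $\nu_k$, with the killing rate placed at $\infty$. The drift is positive exactly when $Z^k$ has bounded variation ([5], Chapter VII). Put

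$$m_k(r)=\lambda_k+\int_0^r\nu_k(s,\infty]\,ds,\qquad m=\sum_km_k,\qquad J_k=\int_{(0,1]}\frac{r}{m(r)}\,\nu_k(dr).$$

THEOREM 3. *For $d\ge2$ such Lévy arms, the supremum over controls in the strong formulation (4) equals $V$. Moreover, the following are equivalent:*

(a) *for some noise, there is an optimal noise-driven strategy;*

(b) *the supremum in the strong formulation is attained;*

(c) *either every $Z^k$ has bounded variation, or $d=2$ and $J_1=J_2=\infty$.*

The integrals $J_k$ are of the type introduced by Erickson [10] and used by Bertoin [6] to compare subordinators at small times. Roughly, their divergence says that neither arm receives a negligible share of time just after a tie. They are finite as soon as one arm has bounded variation. For stable arms with exponents $\alpha_k\in(1,2]$, the measure $\nu_k$ has density proportional to $r^{-1-1/\alpha_k}$, so $J_k=\infty$ exactly when $\alpha_k=\min_j\alpha_j$. This gives the example in the Introduction.

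2.5. *Honest times.* For a finite random time $G$, let $\mathscr H(G)$ and $\mathscr H(G+)$ be generated by the values at $G$ of optional and of progressive processes, respectively. The next result is the theorem of [2] when the noise is Brownian.

THEOREM 4. *Let $G<\infty$ be the end of an optional set in a noise filtration $\mathscr H$. If $E_1,E_2,E_3\in\mathscr H(G+)$ are disjoint, then $\prod_{i=1}^3P[E_i\mid\mathscr H(G)]=0$ almost surely.*

## 3. Excursions in a noise filtration.

3.1. *Perturbation.* Combine $W$ and $\tilde N$ into one martingale measure $\mathsf M$ with intensity $ds\,n(dz)$, treating the labels of the Brownian motions as additional marks. By Itô's theorem [13], every $F\in L^2(\mathscr H(\infty))$ is an orthogonal sum $\sum_{r\ge0}F_r$. Here $F_r$ is an $r$-fold iterated integral against $\mathsf M$, whose kernel may depend on the seed. We say that $Y$ has *degree at most* $r$ if its expansion stops at $r$. For such $Y$, with $r\ge1$,

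$$Y(t):=P[Y\mid\mathscr H(t)]=Y(0)+\int_0^t\!\!\int Y_{s,z}\,\mathsf M(ds,dz),\tag{5}$$

where the integrand is predictable and $Y_{s,z}$ has degree at most $r-1$ for almost every $(s,z)$.

For $0<\rho<1$, form a second noise with the same seed. Its Brownian part is $\rho W+\sqrt{1-\rho^2}\,W''$, with $W''$ an independent copy of $W$. Its Poisson part retains each point of $N$ with probability $\rho$ and adds an independent Poisson measure with $1-\rho$ times the intensity. A prime marks a functional evaluated on the second noise.

The two noises are exchangeable, and the isometry for iterated integrals gives

$$P(FF')=\sum_{r\ge0}\rho^r\|F_r\|_2^2.\tag{6}$$

In particular, $F'\to F$ in probability as $\rho\uparrow1$, for every real functional $F$. The pair of noises has independent increments. Hence a functional of one noise has the same conditional expectations in the joint filtration $\hat{\mathscr H}$ as in its own filtration. The same is therefore true of dual predictable projections.

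The following lemma says that a functional which requires many successive unlikely events has little weight in low degrees.

LEMMA 5. *Let $\tau_1\le\dots\le\tau_n$ be stopping times such that $P[\tau_{j+1}<\infty\mid\mathscr H(\tau_j)]\le1/4$ for $1\le j<n$. If $F\in L^2$ vanishes on $\{\tau_n=\infty\}$, then for every $r\ge0$,*

$$P(FF')\le\big[(2n+3)^{2r}4^{1-n}+\rho^{r+1}\big]\,PF^2.\tag{7}$$

PROOF. Put $\tau_0=0$ and $\tau_{n+1}=\infty$. We show by induction on $r$ that, if $Y$ has degree at most $r$, then

$$\|Y1_{\{\tau_n<\infty\}}\|_2\le(2n+3)^r2^{1-n}\|Y\|_2.\tag{8}$$

This is trivial for $n=0$. For $r=0$ it follows from $P[\tau_n<\infty\mid\mathscr H(0)]\le4^{1-n}$.

For $r\ge1$, write $Y=Y(0)+\sum_{j=0}^n\Delta_j$, where $\Delta_j=Y(\tau_{j+1})-Y(\tau_j)$. By (5) and the induction hypothesis, applied to $\tau_1,\dots,\tau_j$,

$$\|\Delta_j\|_2^2\le\iint P\big(Y_{s,z}^21_{\{\tau_j<\infty\}}\big)\,ds\,n(dz)\le(2n+3)^{2r-2}4^{1-j}\|Y\|_2^2.$$

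Since $\Delta_j\in\mathscr H(\tau_{j+1})$, we also have $\|\Delta_j1_{\{\tau_n<\infty\}}\|_2\le2^{j+1-n}\|\Delta_j\|_2$. The left side of (8) is therefore at most

$$2^{1-n}\big[1+2(n+1)(2n+3)^{r-1}\big]\|Y\|_2,$$

which proves (8).

Now take $Y=F_0+\dots+F_r$. Then $\|Y\|_2^2=P(FY1_{\{\tau_n<\infty\}})$, so (8) gives $\|Y\|_2\le(2n+3)^r2^{1-n}\|F\|_2$. Substitution in (6) yields (7). □

3.2. *Interval systems.* An *interval system* is a random family of disjoint open intervals in $(0,\infty)$, each with one of finitely many colors, that has two properties.

1. For each $t$, the color $c_t$ and the left endpoint $a_t$ of the interval containing $t$ are $\mathscr H(t)$ measurable.
2. Almost surely, a given stopping time is not the left endpoint of an interval.

Let $b_t$ be the right endpoint of the interval containing $t$. If there is no such interval, put $c_t=0$ and $a_t=b_t=t$. Each $b_q$ is a stopping time, since $\{b_q>t\}=\{a_t<q\}$ for $t\ge q$.

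PROPOSITION 6. *For every $t>0$ and $\rho<1$, we have $P\{c_t\ne0,\ c_t'\ne0,\ a_t=a_t'\}=0$.*

PROOF. Let $G=a_t$ if $c_t\ne0$, and $G=\infty$ otherwise. Let $Y(s)$ be the càdlàg submartingale $P[G\le s\mid\mathscr H(s)]$. Throughout, $q$ denotes a rational in $(0,t)$. We claim that, almost surely on $\{G<\infty\}$,

$$Y(q)>0\ \text{ for all }q>G,\qquad Y(q)\to0\ \text{ as }q\downarrow G.\tag{9}$$

The first assertion holds because the conditional probability of an event is positive on that event. For the second, note that on $\{b_q<t\}$ we have $G\ge b_q$, and $G\ne b_q$ by property 2. Hence $Y(b_q)=0$ there. If $q<G<\infty$, then $q\le b_q<G$, so letting $q\uparrow G$ gives $Y(G-)=0$. By property 2, $G$ is not a jump time of $Y$. Thus $Y(G)=0$, and (9) follows from right-continuity.

Fix $n$ and $\eta>0$. By (9), there are constants $0<y_1<\dots<y_{n+1}=4$ and a finite set $\mathscr Q$ of rationals with the following property. On $\{G<\infty\}$, outside an event of probability at most $\eta$, there are $G<q_1<\dots<q_n<t$ in $\mathscr Q$ such that

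$$y_j\le Y(q_j)\le y_{j+1}/4,\qquad 1\le j\le n.\tag{10}$$

To construct them, proceed downward from $j=n$. Let $q_j$ be the first rational, in a fixed enumeration, that lies between $G$ and $q_{j+1}$ (with $q_{n+1}=t$) and satisfies the upper bound. Then choose $y_j$ so small that the lower bound fails with probability at most $\eta/2n$. Finally, take $\mathscr Q$ large enough.

For a half-open dyadic interval $K$, let $X_K(q)=P[G\in K\mid\mathscr H(q)]$. Put $\tau_0^K=0$, and let $\tau_j^K$ be the first $q\in\mathscr Q$ after $\tau_{j-1}^K$ with $X_K(q)\in[y_j,y_{j+1}/4]$. By the maximal inequality for nonnegative martingales, these times satisfy the hypothesis of Lemma 5. Put

$$F_K=1\{G\in K,\ \tau_n^K<\infty\}.$$

If $K\subset[0,q)$, then $\{G\in K\}=\{G<q\}\cap\{a_q\in K\}$, and so $X_K(q)=Y(q)$ on $\{G\in K\}$. Consequently, when (10) holds, $F_K=1$ for every sufficiently short $K$ that contains $G$. Sum over the intervals $K$ of one generation and let the generation tend to infinity. By (7),

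$$P\{G=G'<\infty\}\le2\eta+\liminf\sum_KP(F_KF_K')\le2\eta+(2n+3)^{2r}4^{1-n}+\rho^{r+1}.$$

Let $\eta\to0$, then $n\to\infty$, and then $r\to\infty$. □

Let $\varphi\ge0$ be a measurable process that is a functional of the noise, with $P\int_0^\infty\varphi\,dt<\infty$. It need not be adapted. Let $L^k$ be the dual predictable projection of

$$\Pi^k=\sum_{(a,b)\text{ of color }k}\Big(\int_a^b\varphi(t)\,dt\Big)\delta_a.$$

For $0<\varepsilon\le\infty$, let $\mathscr C_{k,\varepsilon}$ be the union of the sets $(a,\min(b,a+\varepsilon)]$ over the intervals of color $k$. It is predictable, being the union of $(q,\min(b_q,a_q+\varepsilon)]$ over the rationals $q$ with $c_q=k$.

PROPOSITION 7. *For every color $k$, every $\varepsilon\in(0,\infty]$ and every bounded predictable $w\ge0$,*

$$P\int w\,dL^k\le2\liminf_{\rho\uparrow1}P\int_{\mathscr C'_{k,\varepsilon}}w\,dL^k.\tag{11}$$

*Consequently, almost surely, $L^i\wedge L^j\wedge L^k=0$ for distinct colors $i,j,k$, and each $L^k$ is singular with respect to Lebesgue measure.*

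PROOF. Put $f(t)=\varphi(t)w(a_t)1\{c_t=k\}$. The left side of (11) equals $P\int f\,dt$. For each $t$, we have $f'(t)\to f(t)$ and $a_t'\to a_t$ in probability as $\rho\uparrow1$. By dominated convergence,

$$P\int f\,dt=\lim_{\rho\uparrow1}P\int\min(f,f')\,1\{|a_t-a_t'|\le\varepsilon\}\,dt.$$

By Proposition 6 and exchangeability, the last expectation is twice the contribution of $\{a_t'<a_t\}$. Where that contribution is nonzero, $a_t\in\mathscr C'_{k,\varepsilon}$. The expectation is therefore at most

$$2P\int f(t)1\{a_t\in\mathscr C'_{k,\varepsilon}\}\,dt=2P\int_{\mathscr C'_{k,\varepsilon}}w\,d\Pi^k=2P\int_{\mathscr C'_{k,\varepsilon}}w\,dL^k.$$

The last equality holds because $L^k$ is also the $\hat{\mathscr H}$ dual predictable projection of $\Pi^k$. This proves (11).

Let $L=L^i\wedge L^j\wedge L^k$. Apply (11) to each of the three colors, with $\varepsilon=\infty$ and with $w$ a predictable density of $L$. The three primed sets are disjoint, so addition gives $3PL(\infty)\le2PL(\infty)$. Hence $L=0$.

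Finally, let $L=L^k\wedge(e^{-t}dt)$. Since $L$ has a density bounded by $e^{-t}$, dominated convergence in (11) gives

$$PL(\infty)\le2PL(\mathscr C_{k,\infty})\le2P\Pi^k(\mathscr C_{k,\infty}).$$

A left endpoint can belong to $\mathscr C_{k,\infty}$ only if it equals one of the stopping times $b_q$. So the right side is zero. □

3.3. *Proof of Theorem* 4. We may assume that the optional set is closed and contains 0. Form $\Theta$, as in Section 2.3, from the components of its complement. Write $1_{E_i}=H_i(G)$, where the $H_i$ are indicators of disjoint progressive sets. Each process $H_i1_\Theta$ is optional. Hence, on $\{G\in\Theta\}$, the product in the theorem is $\prod_i1_{E_i}=0$.

Give color $i$ to each soft component $(a,b)$ with $H_i(a)=1$, and discard the other components. This is an interval system. With $\varphi(t)=e^{G-t}1\{t>G\}$, we get $\Pi^i=1_{E_i}1\{G\notin\Theta\}\delta_G$.

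An optional process agrees with a predictable one outside countably many graphs of stopping times. So there are predictable $p_i$ with $P[E_i\mid\mathscr H(G)]=p_i(G)$ on $\{G\notin\Theta\}$. Then $dL^i=p_i\,dL$, where $L$ is the dual predictable projection of $1\{G\notin\Theta\}\delta_G$. By Proposition 7,

$$P\big[\min_ip_i(G);\,G\notin\Theta\big]=P\int\min_ip_i\,dL=0.\qquad\square$$

**4. Proof of Theorem 1.** Let $T$ be noise-driven. Let $\Xi$ be a measurable process determined by arm $k$, either nonnegative or with integrable supremum, and let ${}^o\Xi$ be its $\mathscr F^k$ optional projection. For every finite $\mathscr H$ stopping time $\tau$,

$$P\big[\Xi[T^k(\tau)]\bigm|\mathscr H(\tau)\big]={}^o\Xi[T^k(\tau)].\tag{12}$$

For $\Xi(s)=Yf(s)$ this is (3) with optional stopping, and the general case follows by monotone classes. In particular, $\Xi[T^k(t)]\in\mathscr H(t)$ whenever $\Xi$ is optional.

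We first check that the reduction to deteriorating bandits in [9, 16] applies to noise-driven strategies.

LEMMA 8. *Every noise-driven strategy satisfies $v(T)\le V$. If equality holds, then almost surely*

$$T^k(t)\le\sigma^k(x)\quad\text{for all }k,\ x\text{ and finite }t\le\sigma(x).\tag{13}$$

*In that case $T^k[\sigma(x)]=\sigma^k(x)$ whenever $\sigma(x)<\infty$.*

PROOF. Fix $k$. Put $F(s)=\int_0^se^{-\beta u}(Z^k+I^k)(u)\,du$ and $M(s)=P[F(\infty)\mid\mathscr F^k(s)]$. By (1), $M\ge F$ and $M(0)=0$. By (12), $M[T^k]$ is a uniformly integrable $\mathscr H$ martingale. The process $t-T^k(t)$ is nondecreasing, so with $\tau_y=\inf\{t:e^{-\beta(t-T^k(t))}<y\}$,

$$P\int_0^\infty e^{-\beta t}(Z^k+I^k)[T^k]\,dT^k=\int_0^1PF[T^k(\tau_y)]\,dy\le0.\tag{14}$$

Next put $h_x(t)=\sum_k1\{T^k(t)<\sigma^k(x)\}\dot T^k(t)$. Fubini's theorem gives, pathwise,

$$\int_0^\infty e^{-\beta t}\Big(\sum_kI^k[T^k]\dot T^k-I\Big)dt=\int_{\mathbb R}dx\int_0^\infty e^{-\beta t}\big(1\{t<\sigma(x)\}-h_x(t)\big)\,dt.\tag{15}$$

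We have $0\le h_x\le1$ and $\int h_x\,dt\le\sigma(x)$. Hence the inner integral on the right is nonnegative, and it vanishes only if $h_x=1$ almost everywhere on $[0,\sigma(x))$. Together with (2) and (14), this proves $v(T)\le V$. Equality forces (13) for almost every $x$, and then for every $x$, because $\sigma^k$ is right-continuous. □

Assume now that $T$ is optimal. We transfer the soft flats to real time.

A flat of arm $k$ at a fixed depth $x$ starts at the stopping time $\sigma^k(x-)$, so almost surely it is not soft. The other arms are independent of arm $k$ and have countably many flats. Hence no soft flat has the same depth as a flat of another arm.

Consider a soft flat of arm $k$ at depth $x$. Its start differs from the stopping times $\sigma^k(q)$, $q$ rational. So (13) gives $T^k(t)<\sigma^k(x-)$ for all $t<\sigma(x-)$. If $\sigma(x-)<\infty$, then $T^k$ reaches the start of the flat at time $\sigma(x-)$, and arm $k$ alone is pulled during $(\sigma(x-),\sigma(x))$. Give this interval color $k$.

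These intervals are disjoint, and they form an interval system. Indeed, the indicator of the union of the soft flats, and the time elapsed in the current one, are $\mathscr F^k$ optional. Evaluating them at $T^k(t)$ gives property 1. The indicator of the set of soft starts has optional projection zero, so (12) gives property 2.

Take $\varphi(t)=e^{-T^k(t)}$ on the intervals of color $k$, and $\varphi=0$ elsewhere. Then $\Pi^k(t)=\pi^k[T^k(t)]$. The optional projection of $\pi^k-l^k$ is a uniformly integrable $\mathscr F^k$ martingale. By (12), the process $P[\Pi^k(t)\mid\mathscr H(t)]-l^k[T^k(t)]$ is therefore an $\mathscr H$ martingale. Since $l^k[T^k]$ is continuous and adapted,

$$L^k(t)=l^k[T^k(t)].\tag{16}$$

On $\{\sigma<\infty\}$, Lemma 8 and (16) give $l^k\circ\sigma^k=L^k\circ\sigma$ and $\sigma^j=T^j\circ\sigma$. For any continuous nondecreasing $H$, the image under $\sigma$ of the diffuse part of $d(H\circ\sigma)$ is dominated by $dH$. Hence the image of $A^k$ is dominated by $dL^k$, and the image of $B^j$ by $dT^j\le dt$. Both assertions of Theorem 1 now follow from Proposition 7. □

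PROOF OF COROLLARY 2. Fix one of the three arms and drop its label. After any finite stopping time, $\Gamma$ immediately falls below its current value. Hence the flats are exactly the excursion intervals of $R=\Gamma+I$ away from 0, and all of them are soft. By the occupation formula, $\{R=0\}$ has Lebesgue measure zero.

Let $g_s$ be the last zero of $R$ before $s$. Let $H$ be the indicator of a predictable set that $l$ almost surely does not charge. Then $H$ vanishes at the start of every flat. The balayage formula ([22], Section VI.4) reads

$$H(g_s)R(s)=\int_0^sH(g_u)\,d\Gamma(u)+\int_0^sH(u)\,dI(u).$$

The left side and the first integral vanish, so $\int H\,dI=0$. Since $I$ and $l$ are predictable, it follows that $dI\ll dl$ almost surely.

Passing to depths, we find that $A^k$ has an almost everywhere positive Lebesgue density on $\{x>I^k(0):\sigma(x)<\infty\}$, for each of the three arms. So condition (i) of Theorem 1 fails. □

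## 5. Proof of Theorem 3.

5.1. *Preliminaries.* We use the following standard facts ([5], Chapters III, IV and VII). The depth $I^k$ is continuous. After any finite stopping time, $Z^k$ immediately falls below its current value. Moreover,

$$\int_0^s1\{\Gamma^k=-I^k\}\,du=\lambda_k\big(I^k(s)-I^k(0)\big).\tag{17}$$

Finally, $U_k(r)=P[I^k(r)-I^k(0)]$ satisfies Erickson's bounds

$$r/m_k(r)\le U_k(r)\le2r/m_k(r).\tag{18}$$

These follow from Wald's identity after the jumps of $\sigma^k$ are truncated at $r$.

We also use the Lévy form of Knight's theorem. Let the $u^k$ in (4) be any predictable processes with values in $[0,1]$, and put $T^k=\int u^k\,dt$. Then, on an extension of the space,

$$X^k=Z^k[T^k],\qquad k\in D,\tag{19}$$

where the $Z^k$ are independent and have the prescribed laws. Furthermore, given the past at time $t$, the increments of $Z^k$ after $T^k(t)$ are those of a fresh copy.

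To see this, continue each process beyond $T^k(\infty)$ by an independent copy. Let $\Psi_k$ be the characteristic exponents and $f_k$ compactly supported step functions. Then

$$\exp\sum_k\int_t^{\,\cdot}\big\{if_k\,dX^k+\Psi_k(f_k)\,dT^k\big\},$$

with $f_k$ evaluated at $T^k-T^k(t)$, is a bounded martingale. This identifies the joint conditional characteristic function.

It follows that every control satisfies (3). By Lemma 8, its value is at most $V$.

To approach $V$, fix $\eta>0$. For successive integers $n$, pull the arms in turn, arm $k$ until its clock reaches $\sigma^k(n\eta)$. This rule involves only successive passage times, so it defines a control. By (1), $M=F$ at each $\sigma^k(n\eta)$, and hence (14) is an equality. Between times $\sigma((n-1)\eta)$ and $\sigma(n\eta)$, both $I(t)$ and the depth of the pulled arm lie in $[(n-1)\eta,n\eta]$. The value is therefore at least $V-\eta/\beta$. This proves the first assertion of the theorem, and also that (b) implies (a).

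5.2. *Necessity.* Assume (a), and suppose that some arm $k$ has unbounded variation. We must show that $d=2$ and $J_1=J_2=\infty$.

By (17) and the compensation formula, $\Gamma^k$ never jumps from its running minimum. A flat thus starts with $\Gamma^k=-I^k$, and this cannot happen at a stopping time, after which $I^k$ would increase at once. So all flats of arm $k$ are soft. The compensation formula for $\sigma^k$ gives

$$dl^k(s)=\kappa_ke^{-s}\,dI^k(s),\qquad\kappa_k=\int(1-e^{-r})\,\nu_k(dr)>0.\tag{20}$$

Let $x_*=\max_jI^j(0)$. With positive probability, $\sigma(x_*+1)<\infty$. On that event, $A^k$ is equivalent to Lebesgue measure on $(x_*,x_*+1]$, while $B^j(dx)=\lambda_j\,dx$ there. By Theorem 1(ii), every arm has unbounded variation. By Theorem 1(i), $d=2$.

Suppose that $J_k<\infty$ for one of the two arms. In the interval system of Section 4, retain only the intervals of color $k$ with depth in $(x_*,x_*+1]$. Let $L$ be the corresponding projection, so that $PL(\infty)>0$.

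By Lemma 8, the continuous process $\ell(t)=\max(x_*,I^j[T^j(t)])$ does not depend on $j$. By (16) and (20), $dL\le\kappa_k\,d\ell$. For either $j$,

$$\ell(t+r)-\ell(t)\le I^j[T^j(t)+r]-I^j[T^j(t)].$$

Put $\psi(r)=r/m(r)$. By (12), the strong Markov property and (18),

$$P[\ell(t+r)-\ell(t)\mid\mathscr H(t)]\le\min_jU_j(r)\le4\psi(r).\tag{21}$$

The same bound holds with $\hat{\mathscr H}$ in place of $\mathscr H$. By discrete approximation and Fatou's lemma, it extends to $\hat{\mathscr H}$ stopping times.

The function $\psi$ is continuous, positive and nondecreasing, with $\psi(0+)=0$. Choose $1=r_0>r_1>\cdots$ with $\psi(r_i)=2^{-i}\psi(1)$. The set $\mathscr C'_{k,r_n}$ is covered by the sets $(a'+r_{i+1},a'+r_i]$, where $i\ge n$ and $(a',b')$ runs over the primed intervals longer than $r_{i+1}$. For fixed $i$, the successive times $a'+r_{i+1}$ are stopping times, and their expected number is at most $\nu_k(r_{i+1},\infty]$. Hence (11) and (21) give

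$$PL(\infty)\le8\kappa_k\sum_{i\ge n}\nu_k(r_{i+1},\infty]\,\psi(r_i).$$

The full series is at most $4\int\psi(\min(r,1))\,\nu_k(dr)$, which is finite because $J_k<\infty$. Letting $n\to\infty$ gives $PL(\infty)=0$, a contradiction. Thus (a) implies (c).

5.3. *Sufficiency: reduction to uniqueness.* Assume (c). Let $T$ be the index strategy of the multiparameter model, which satisfies (13). Put $X^k=Z^k[T^k]$ and $u^k=\dot T^k$. By multiparameter optional sampling [17], $X$ has the characteristics prescribed by (4). The usual representation theorems ([12], Section II.7) supply $W$ and $N$, on an extension, such that (4) holds. Thus we have a weak solution of value $V$.

Take two copies of this solution that are conditionally independent given $(W,N)$, and mark the second with an asterisk. In their joint filtration, $W$ and $N$ remain Brownian and Poisson. If the copies coincide, then the solution is adapted to $(W,N)$, which proves (b). This is the Yamada–Watanabe argument; see [18], Lemma 2.11, Proposition 2.13 and the proof of Theorem 1.5.

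An arm is first pulled when the common depth of the arms already in use reaches its initial depth. At that moment all these arms are tied. By induction over these finitely many stopping times, it suffices to treat two or more arms that start from a tie. Subtracting constants, we write $X^k=\Gamma^k[T^k]$ with $X^k(0)=0$.

By (13), $\ell=I^k[T^k]$ does not depend on $k$. Put $R^k=X^k+\ell\ge0$. The $\sigma^k$ have no common jumps. Hence at most one $R^k$ is positive at any time, and while it is positive only arm $k$ is pulled. By (17),

$$1\{R^k=0\}\,dT^k=\lambda_k\,d\ell,\qquad 1\{R=0\}\,dt=\lambda\,d\ell,\qquad\text{where }\lambda=\sum_k\lambda_k.\tag{22}$$

5.4. *Bounded variation.* Here every $\lambda_k$ is positive, and $X^k$ is the sum of its jumps minus $T^k/\lambda_k$. By (22), we may take

$$u^k(t)=1\{R^k(t-)>0\}+(\lambda_k/\lambda)1\{R(t-)=0\}.$$

Also by (22), the process $\|R\|=\sum_k\lambda_kR^k$ equals the sum of its jumps minus the time it has spent away from 0.

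Suppose that one copy jumps at a time $t$ with $R(t-)=R^*(t-)=0$. Then the other copy makes the same jump, and the two agree until they return to 0. Call such a period *shared*.

Let $S=\|R\|+\|R^*\|$ outside shared periods, and $S=0$ inside them. The net change over a completed shared period is zero, and the paths have finite variation. So $S$ is obtained from the representation of $\|R\|+\|R^*\|$ by deleting the jumps and the time that belong to shared periods. Every remaining jump occurs when $S(t-)>0$. With $\chi(t)=1\{S(t-)>0\}$ and $C=\int\chi\,dt$, we obtain

$$0\le S(t)\le2\sum_k\lambda_k\int_0^t\!\!\int\chi(s)\,z\,N^k(ds,dz,dy)-C(t).$$

Apply (19) with all rates equal to $\chi$. The right side becomes $\hat S[C(t)]-C(t)$, where $\hat S$ is a subordinator without drift. Since $\hat S(s)/s\to0$ as $s\downarrow0$, we have $\hat S(s)-s<0$ for all small $s>0$. As $C$ is continuous, it vanishes identically. Hence $R=R^*$, and so $u=u^*$.

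5.5. *Two balanced arms.* Now let $d=2$ and $J_1=J_2=\infty$, so that $\lambda=0$. The integral test enters through the following property, which is a form of the comparison in [6].

LEMMA 9. *If $I^1(0)=I^2(0)=0$ and $J_1=J_2=\infty$, then almost surely*

$$\limsup_{s\downarrow0}\frac{I^k(s)}{I^1(s)+I^2(s)}=1,\qquad k=1,2.$$

PROOF. By symmetry, take $k=2$. Put $h(s)=\nu_1(s,1]$ and $\Sigma=\int_0^\infty h[\sigma^2(y)]\,dy$. By (18),

$$P\Sigma=\int_{(0,1]}U_2\,d\nu_1\ge J_1=\infty.$$

Define $\Sigma_n$ in the same way from $\min(h,n)$. Since $h$ is nonincreasing, the Markov property gives $P\Sigma_n^2\le2(P\Sigma_n)^2$. The Paley–Zygmund inequality then yields $P\{\Sigma=\infty\}\ge1/8$. The integral can diverge only at $y=0$, so by Blumenthal's law it does so almost surely.

Fix $c>0$ and condition on $\sigma^2$. The jumps of $\sigma^1$ form a Poisson process, so there are arbitrarily small $x$ at which the jump of $\sigma^1$ exceeds $\sigma^2(cx)$. At $s=\sigma^2(cx)$ we then have $I^2(s)=cx$ and $I^1(s)\le x$. Since $c$ is arbitrary, the lemma follows. □

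Let $Y^k$ be the Lévy process given by (4) with $u^k\equiv1$, started at 0. By (22), $u^k=1\{R^k(t-)>0\}$ for almost every $t$, and

$$R^k=\int u^k\,dY^k+\ell,\qquad k=1,2.$$

Put $\chi=|u^1-u^{*1}|$ and $C=\int\chi\,dt$. We must show that $C\equiv0$. Define

$$Q_k=|R^k-R^{*k}|,\qquad\Delta=(R^1-R^2)-(R^{*1}-R^{*2})=\int(u^1-u^{*1})\,d(Y^1+Y^2).$$

Since $R^1$ and $R^2$ are the positive and negative parts of $R^1-R^2$, we have $|\Delta|=Q_1+Q_2$.

Almost everywhere on $\{\chi=1\}$, the left limit of $R^k-R^{*k}$ is nonzero and has the sign of $u^k-u^{*k}$. Likewise, the left limit of $\Delta$ has the sign of $u^1-u^{*1}$. The $Y^k$ have only positive jumps, so every jump of these differences is directed away from 0. The jump corrections in the Meyer–Tanaka formula ([21], Section IV.7) therefore vanish, and

$$Q_k=\int\chi\,dY^k+K_k,\qquad|\Delta|=\int\chi\,d(Y^1+Y^2)+\Lambda,\qquad K_1+K_2=\Lambda.\tag{23}$$

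Here $K_1$ and $K_2$ are continuous and of finite variation. The local time $\Lambda$ is continuous and nondecreasing, and it is carried by $\{\Delta=0\}$.

By (19), $\int\chi\,dY^k=\hat Y^k[C]$, where $(\hat Y^1,\hat Y^2)$ has the law of $(Y^1,Y^2)$. Skorokhod's lemma gives $\Lambda=\hat\Lambda[C]$, where

$$\hat\Lambda(s)=-\inf_{u\le s}(\hat Y^1+\hat Y^2)(u).$$

This is positive for all $s>0$. It therefore suffices to show that $\Lambda(\infty)=0$.

Let $\theta(y)=\inf\{t:\Lambda(t)>y\}$ and $\hat\theta(y)=\inf\{s:\hat\Lambda(s)>y\}$. When $\hat\theta(y)<\infty$, put

$$Y_y^k(s)=\hat Y^k[\hat\theta(y)+s]-\hat Y^k[\hat\theta(y)],\qquad I_y^k(s)=-\inf_{u\le s}Y_y^k(u),\qquad\Lambda_y(s)=\hat\Lambda[\hat\theta(y)+s]-y.$$

Then $0<\Lambda_y(s)\le I_y^1(s)+I_y^2(s)$ for $s>0$. By the strong Markov property and Fubini's theorem, almost surely, for almost every such $y$, both $I_y^k$ are positive on $(0,\infty)$ and satisfy the conclusion of Lemma 9.

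Write $K_1=K^+-K^-$ with $K^\pm$ nondecreasing. The monotone functions $K^\pm\circ\theta$ are differentiable almost everywhere. On $\{\Lambda(\infty)>0\}$, choose $y<\Lambda(\infty)$ at which both are differentiable and the properties of the preceding paragraph hold. Let $\alpha$ be the difference of the two derivatives.

Since $\theta(\Lambda(t)-)\le t\le\theta(\Lambda(t))$, the monotonicity of $K^\pm$ gives

$$K_1(t)-K_1[\theta(y)]=(\alpha+o(1))(\Lambda(t)-y)\qquad\text{as }t\downarrow\theta(y).$$

By (23), the same holds for $K_2$ with $1-\alpha$ in place of $\alpha$. At time $\theta(y)$ we have $Q_1=Q_2=0$ and $C=\hat\theta(y)$. Since $Q_k\ge0$, it follows from (23) that, as $s\downarrow0$,

$$Y_y^1(s)\ge-(\alpha+o(1))\Lambda_y(s),\qquad Y_y^2(s)\ge-(1-\alpha+o(1))\Lambda_y(s).$$

Both processes take negative values at arbitrarily small times, so $0\le\alpha\le1$. Taking running infima and using $\Lambda_y\le I_y^1+I_y^2$, we get

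$$\limsup_{s\downarrow0}\frac{I_y^1(s)}{I_y^1(s)+I_y^2(s)}\le\alpha,\qquad\limsup_{s\downarrow0}\frac{I_y^2(s)}{I_y^1(s)+I_y^2(s)}\le1-\alpha.$$

By Lemma 9 both left sides equal 1, which is impossible. Hence $\Lambda(\infty)=0$ almost surely, and the two copies coincide. Thus (c) implies (b), and Theorem 3 is proved. □
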